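\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Epr}{\mathbb{E}_{\pi}}
\newcommand{\Epo}{\hat{\mathbb{E}}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\rk}{{\rm rank}}

\title{Bayesian low-rank matrix estimation without tempering:
sharp oracle inequality and exact range of temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bayesian low-rank matrix estimation without tempering}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A popular prior for a low-rank matrix is a product of two Gaussian factors with
inverse-gamma column variances. In reduced rank regression,
Alquier~\cite{Alquier} proved an oracle inequality for the mean of the
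corresponding tempered posterior. Its leading constant exceeds one, and its
remainder involves a logarithmic factor and the norms of the factors. For the
same prior, we prove an inequality with leading constant one and no norm term,
which holds for the actual posterior mean. After whitening the design, the
remainder is of the minimax order, without logarithm, for every design. The
inequality holds at every temperature down to the Bayesian one, and we show that
it fails below. We also treat unknown variance and give a deterministic version
that holds for any noise.
\\
\\
{\bf Keywords:} Bayesian inference, reduced-rank regression, matrix
factorization, sharp oracle inequalities, exponential weights.
\end{abstract}

\section{Introduction}

Bayesian matrix factorization writes an unknown matrix as $B=MN^T$, gives
Gaussian priors to $M$ and $N$, and learns their variances from the
data~\cite{Lim,Salakhutdinov,Babacan}. The rank need not be chosen, because
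superfluous columns can receive small variances. All the conditional
distributions are explicit, so the Gibbs sampler is easy to implement.

Alquier~\cite{Alquier} gave a non-asymptotic analysis of this method in reduced
rank regression. It relies on a PAC-Bayesian inequality that requires the
Gaussian likelihood to be raised to a power at most $1/2$, so it does not apply
to the posterior itself. The bound is also weaker than those known for penalized
estimators~\cite{Bunea,KLT}: it contains a logarithmic factor, and it grows with
the size of $B$. Two questions are left open in~\cite{Alquier}. Can the
dependence on the size of $B$ be removed with a prior that remains convenient
for computation? Can the variance of the noise be unknown? Later work, notably
that of Dalalyan~\cite{Dalalyan}, reached the leading constant one with another
prior, but kept the tempering and a logarithm of the size of the matrix.

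We show that none of these defects is inherent in the prior of~\cite{Alquier},
and we answer both questions positively. Section~\ref{section_model} presents
the model and the earlier results. Section~\ref{section_theorem} contains the
theorems and their proofs. As far as we know, Theorem~\ref{thm_main} is the
first oracle inequality with leading constant one and minimax remainder for an
untempered posterior mean in this model.

\section{Model and priors}
\label{section_model}

We write $\|A\|$ for the operator norm of a matrix and for the Euclidean norm of
a vector. We put $\langle A,A'\rangle=\Tr(A^TA')$ and
$\|A\|_F^2=\langle A,A\rangle$, and we let $d_1(A)\geq d_2(A)\geq\dots$ be the
singular values of $A$, completed by zeros.

\subsection{Reduced rank regression}

The observation is
$$ Y=XB+\mathcal{E}, $$
with a fixed design $X\in\mathbb{R}^{\ell\times p}$, an unknown
$B\in\mathbb{R}^{p\times m}$ and a noise matrix $\mathcal{E}$. Let
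$q=\rk(X)\geq1$, let $x_1\geq\dots\geq x_q>0$ be the nonzero singular values of
$X$, and let $P$ be the orthogonal projection on its column space. We put
$$ n=q+m,\qquad \kappa=\sum_{i=1}^q\log\frac{x_i}{x_q}. $$

For i.i.d. $\mathcal{N}(0,\sigma^2)$ noise, the minimax value of
$\E\|X\hat B-XB\|_F^2$ over the matrices of rank at most $r\leq q\wedge m$ is of
order $\sigma^2r(q+m)$, see~\cite{Bunea,Giraud}. Rank penalization attains this
rate~\cite{Bunea}. Nuclear norm penalization attains it in an oracle inequality
with leading constant one~\cite{KLT}. Such inequalities are called {\it sharp}.

\subsection{The prior and the estimator}

We use the prior of~\cite{Babacan} with shape parameter $1$, as
in~\cite{Alquier}. The variances $\gamma_1,\dots,\gamma_k$ are i.i.d. with
density $b\gamma^{-2}e^{-b/\gamma}$ on $(0,\infty)$. Given the variances, the
columns of $M\in\mathbb{R}^{p\times k}$ and $N\in\mathbb{R}^{m\times k}$ are
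independent, with
$$ M_j\sim\mathcal{N}_p(0,\gamma_jI_p),\qquad
   N_j\sim\mathcal{N}_m(0,\gamma_jI_m). $$
We call this prior $\pi$. We assume throughout that
$$ q\wedge m\leq k\leq q\vee m. $$
This includes the usual choice $k=\min(p,m)$, which uses no information on the
rank. For $\lambda>0$, let
\begin{gather*}
\hat\rho_\lambda({\rm d}(M,N))\propto
 \exp\left(-\lambda\|Y-XMN^T\|_F^2\right)\pi({\rm d}(M,N)),\\
\hat B_\lambda=\int MN^T{\rm d}\hat\rho_\lambda,\qquad
V_\lambda=\int\|XMN^T-X\hat B_\lambda\|_F^2\,{\rm d}\hat\rho_\lambda .
\end{gather*}
For i.i.d. $\mathcal{N}(0,\sigma^2)$ noise, $\hat B_\lambda$ is the posterior
mean when $\lambda=1/(2\sigma^2)$.\footnote{The mean exists although $\gamma_j$
is not integrable. Write $M_jN_j^T=\gamma_jgh^T$ with $g,h$ standard Gaussian.
Integrating $\|g\|$ times the likelihood over $g$, first along a leading right
singular vector of $X$, gives at most a constant times $1/(\gamma_j\|h\|)$.}

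We also consider the {\it whitened estimator} $\tilde B_\lambda$. Let $Q$ be the
pseudo-inverse of $(X^TX)^{1/2}$. We compute the above estimator with the design
$XQ$ and multiply the result on the left by $Q$. This amounts to taking
$M_j\sim\mathcal{N}_p(0,\gamma_jQ^2)$, which is the scaling of Zellner's
$g$-prior~\cite{Zellner}. The same Gibbs sampler applies. The design $XQ$ has
the same column space as $X$, and it has $x_1=1$ and $\kappa=0$.

\subsection{Known results on Bayesian estimators}

Let $s^2$ be a known bound on the noise level. For $\lambda=1/(4s^2)$ and a
specific $b$, Theorem 1 of~\cite{Alquier} bounds
$\E\|X\hat B_\lambda-XB\|_F^2$ by
\begin{multline}
\label{old}
(1+\epsilon)\|X(MN^T-B)\|_F^2
+6s^2(m+p)r\log\left(\frac{1.34\ell p}{s^2}\right)\\
+8s^2\left(\|M\|_F^2+\|N\|_F^2\right)+\text{further terms},
\end{multline}
for any $\epsilon>0$ and any $M,N$ that vanish outside a common set of $r$
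columns.

Dalalyan~\cite{Dalalyan} obtains the leading constant one with a spectral
Student prior, and Mai and Alquier~\cite{MaiAlquier} use that prior with
incomplete responses. Their remainders contain a logarithm of the norm of the
comparison matrix. These results concern tempered posteriors, as do those
of~\cite{Chakraborty}. For Gaussian noise, the general sharp PAC-Bayesian bounds
are proved for $\lambda\leq1/(4\sigma^2)$, see~\cite{LB,DT,Dalalyan2}.

The untempered posterior has been analysed under priors that penalize the
dimension explicitly. Suzuki~\cite{Suzuki} gives rank $r$ a weight exponentially
small in $r(m+p)$. He obtains the rate for an exactly low-rank truth, up to
logarithmic and norm terms. The general theories of~\cite{GVZ,Han} also use
complexity priors, and their leading constants exceed one. The prior $\pi$ has
no such penalty: a large $\gamma_j$ is only polynomially unlikely.

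Finally, the priors built on the nuclear norm in~\cite{DGP,Luu} give sharp
inequalities with an additional term of order $pm/\lambda$. This term is small
for very large $\lambda$, where the estimator is close to the penalized one. At
$\lambda=1/(2\sigma^2)$ it is at least of the order of the risk of least
squares.

\section{Theoretical analysis}
\label{section_theorem}

\subsection{Theorems}

Our assumption on the noise is a one-sided form of Stein's identity.
\begin{itemize}
\item {\bf Assumption (A):} $\E(\mathcal{E})=0$,
$\E\|\mathcal{E}\|_F^2<\infty$, and
$$ \E\langle\mathcal{E},\nabla F(\mathcal{E})\rangle
   \leq s^2\,\E\,\Tr\nabla^2F(\mathcal{E}) $$
for every convex $C^2$ function $F$ with bounded Hessian.
\end{itemize}
By Gaussian integration by parts, {\bf (A)} holds when the entries of
$\mathcal{E}$ form a centered Gaussian vector with covariance at most $s^2I$.
They need not be independent. It also holds for centered i.i.d. entries supported
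by $[-\zeta,\zeta]$, with a density $f\geq f_{\min}>0$ there and
$s^2\geq\E|\mathcal{E}_{1,1}|/(2f_{\min})$. Indeed, for such an entry
$\varepsilon$ and a nondecreasing $C^1$ function $\phi$,
$$ \E[\varepsilon\phi(\varepsilon)]
=\int_{-\zeta}^{\zeta}\phi'(x)\,
 \E[\varepsilon\mathbf{1}(\varepsilon>x)]\,{\rm d}x
\leq\frac{\E|\varepsilon|}{2}\int_{-\zeta}^{\zeta}\phi'(x)\,{\rm d}x
\leq s^2\E\phi'(\varepsilon). $$
So {\bf (A)} covers both noise assumptions of~\cite{Alquier}.

Our bounds involve the three quantities
$$ \omega=bkx_1\sqrt{2\lambda n},\qquad
   T=\frac{3}{\lambda}\left(15n+2\kappa+\omega-\log\omega\right),\qquad
   R=\frac{5k}{4\lambda}+3\omega T. $$
The {\it default} value of $b$ is the one for which $\omega=1/n$. It gives
$T\leq(48n+6\kappa)/\lambda$.

\begin{thm}
\label{thm_main}
Under {\bf (A)}, for any $X$, $B$, $b>0$ and $\lambda>0$,
\begin{multline*}
\E\|X\hat B_\lambda-XB\|_F^2+(2-4\lambda s^2)\,\E V_\lambda\\
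\leq\inf_{B'\in\mathbb{R}^{p\times m}}
\Bigl\{\|X(B'-B)\|_F^2+2T\,\rk(B')\Bigr\}+R.
\end{multline*}
In particular, the right-hand side bounds the risk of $\hat B_\lambda$ for every
$\lambda\leq1/(2s^2)$.
\end{thm}

The next result makes no assumption on the noise.

\begin{thm}
\label{thm_det}
Put $\bar m=q\vee m$ if $\kappa=0$, and $\bar m=m$ otherwise. For any $X$, $B$,
$b>0$, $\lambda>0$ and any matrix $\mathcal{E}$,
\begin{multline*}
\|X\hat B_\lambda-XB\|_F^2
\leq\inf_{B'}\Bigl\{\|X(B'-B)\|_F^2+3T\,\rk(B')\Bigr\}\\
+\frac R2+3\sum_j\left(d_j^2(P\mathcal{E})-\frac{\bar m}{2\lambda}\right)_+ .
\end{multline*}
\end{thm}

\begin{cor}
\label{cor_white}
Let $X$ and $B$ be arbitrary, and use the whitened estimator with the default
$b$.

\noindent (i) Under {\bf (A)}, for $\lambda=1/(2s^2)$,
\begin{multline*}
\E\|X\tilde B_\lambda-XB\|_F^2\leq
\inf_{B'}\Bigl\{\|X(B'-B)\|_F^2+192s^2(q+m)\rk(B')\Bigr\}\\
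+\left(\tfrac52k+288\right)s^2 .
\end{multline*}
(ii) Suppose only that
$\E\exp\langle A,\mathcal{E}\rangle\leq\exp(s^2\|A\|_F^2/2)$ for all $A$, and
take $\lambda=1/(36s^2)$. With probability at least $1-e^{-(q+m)}$,
$$ \|X\tilde B_\lambda-XB\|_F^2\leq
\inf_{B'}\Bigl\{\|X(B'-B)\|_F^2+Cs^2(q+m)\rk(B')\Bigr\}+Cs^2k, $$
where $C$ is a universal constant.
\end{cor}

\begin{rmk}
By (i) with $s=\sigma$, the whitened posterior mean attains the minimax rate
simultaneously for all ranks $r\geq1$, uniformly in $X$ and in the size of $B$.
Compared with~\eqref{old}, the factor $1+\epsilon$, the logarithm and the norms
have disappeared, and $p$ is replaced by $q$. This answers the question in
Remark 1 of~\cite{Alquier}. Part (ii) allows discrete and dependent noise. For
general priors, exponential weights do not satisfy sharp inequalities with high
probability at the optimal rate~\cite{DRZ}.
\end{rmk}

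\begin{rmk}
Theorem~\ref{thm_main} applies to the very estimator of~\cite{Alquier} with
$k=\min(p,m)$, for which $\lambda=1/(4s^2)$ and
$b=s^2/\{2\ell pk^2(m^2+p^2)\}$. If $sx_1\leq\ell p$, then $\omega\leq1$, and
both $T$ and $R$ are at most a constant times
$$ s^2\left\{q+m+\kappa+\log\frac{\ell p^2}{sx_1}\right\}. $$
The logarithm is now added to the dimension instead of multiplying it. Moreover
$2-4\lambda s^2=1$, so the same sharp bound holds for a single draw from
$\hat\rho_\lambda$.
\end{rmk}

One residual row is enough to dispense with the knowledge of the variance. For
Gaussian noise, this answers the question in Remark 3 of~\cite{Alquier}.

\begin{cor}
\label{cor_var}
Let the noise be i.i.d. $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$ unknown, and
let $\ell>q$. Put $\hat\sigma^2=\|Y-PY\|_F^2/\{(\ell-q)m\}$ and
$\hat\lambda=1/(4\hat\sigma^2)$, and use the default $b$ for $\hat\lambda$. Then
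$$ \E\|X\hat B_{\hat\lambda}-XB\|_F^2\leq\inf_{B'}
\Bigl\{\|X(B'-B)\|_F^2+48\sigma^2(8n+\kappa)\bigl(\rk(B')+4\bigr)\Bigr\}. $$
For the whitened estimator, the same bound holds with $\kappa=0$.
\end{cor}

Finally, the range of $\lambda$ in Theorem~\ref{thm_main} cannot be enlarged,
and $\kappa$ cannot be removed.

\begin{thm}
\label{thm_low}
Let the noise be i.i.d. $\mathcal{N}(0,\sigma^2)$.

\noindent (i) Fix $\lambda>1/(2\sigma^2)$. Take $X=I_m$, $k=m$, $B=0$, and any
$b=b_m$ such that $\omega\leq1$ and $\log\omega=o(m)$. Then
$$ \liminf_{m\to\infty}m^{-2}\,\E\|X\hat B_\lambda-XB\|_F^2>0, $$
whereas the right-hand side in Theorem~\ref{thm_main} is $O(m)$.

\noindent (ii) Take $\lambda=1/(2\sigma^2)$ and the default $b$. There is a
universal constant $C$ such that, for every design with $\kappa\geq Cn$, some
$B$ of rank one satisfies
$$ \E\|X\hat B_\lambda-XB\|_F^2\geq\sigma^2\kappa/16. $$
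\end{thm}

\begin{rmk}
Part (i) covers the default $b$ and the $b$ of~\cite{Alquier}. It shows that the
Bayesian value of $\lambda$ is exactly the critical one. For rank-one priors,
the asymptotic effect of a misspecified likelihood is studied
in~\cite{Pourkamali}. By part (ii), some rescaling of the prior is needed for a
minimax bound that is uniform in $X$. Without it,~\eqref{old} can be smaller
than our bound when $B$ is small and $X$ is extremely ill-conditioned.
\end{rmk}

\subsection{Proofs}

We first compare the prior with two modifications of itself
(Lemmas~\ref{lem_tilt} and~\ref{lem_column}). These comparisons bound the
shrinkage in every direction, whatever the data
(Lemmas~\ref{lem_post} and~\ref{lem_shrink}). An integration by parts in the
variances then shows that the total shrinkage is large enough
(Lemma~\ref{lem_scale}).

Some ingredients have precedents. Stein's identity is applied to exponential
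weights as in~\cite{LB,DT}, and an integration by parts in the parameter is used
for the Laplace prior in~\cite{DGP}. The conditional shrinkage formula is that
of Efron and Morris~\cite{EM}. Controlling a residual by means of a spare column
is familiar in low-rank optimization~\cite{BM}.

\subsubsection*{Reduction.}
Put $t=1/(2\lambda)$, so that
$$ \omega=bkx_1\sqrt{n/t},\quad T=6t(15n+2\kappa+\omega-\log\omega),\quad
   R=\tfrac52kt+3\omega T. $$
Write $X=UDW^T$, where $D={\rm diag}(x_1,\dots,x_q)$ and $U^TU=W^TW=I_q$. Let
$$ Z=U^TY=\Theta+\xi,\qquad\Theta=U^TXB,\qquad\xi=U^T\mathcal{E}. $$
Let $\Gamma={\rm diag}(\gamma_1,\dots,\gamma_k)$, $G=W^TM\Gamma^{-1/2}$ and
$H=N\Gamma^{-1/2}$. Under the prior, $\Gamma$, $G$ and $H$ are independent, and
$G\in\mathbb{R}^{q\times k}$ and $H\in\mathbb{R}^{m\times k}$ have i.i.d.
$\mathcal{N}(0,1)$ entries. Put
$$ \beta=G\Gamma H^T,\qquad\theta=D\beta,\qquad\Delta=Z-\theta. $$
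Then $XMN^T=U\theta$, and the density of $\hat\rho_\lambda$ with respect to the
prior is proportional to $\exp(-\|\Delta\|_F^2/(2t))$. We write $\Epr$ and
$\Epo$ for expectations in $(\Gamma,G,H)$ under the prior and under
$\hat\rho_\lambda$. With $\hat\theta=\Epo\theta$, the loss is
$\|\hat\theta-\Theta\|_F^2$ and $V_\lambda=\Epo\|\theta-\hat\theta\|_F^2$.

Let $\mathcal{S}$ be a $1/2$-net of the unit sphere of $\mathbb{R}^k$. By the
usual volume argument we can take $|\mathcal{S}|\leq5^k$. For every
$c\in\mathbb{R}^k$ there is $z\in\mathcal{S}$ with $z^Tc\geq\frac78\|c\|$. Hence
\begin{equation}
\label{net}
\|A\|\leq\tfrac87\max_{z\in\mathcal{S}}\|Az\|
\end{equation}
for any matrix $A$ with $k$ columns. Note also that $n\geq k+1\geq2$.

\begin{lem}
\label{lem_tilt}
For any measurable $f\geq0$,
$$ \Epr\left[f(\beta)e^{\frac27(\|G\|^2+\|H\|^2)}\right]
   \leq e^{6n}\,\Epr f(\beta). $$
\end{lem}

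\noindent\textit{Proof of Lemma~\ref{lem_tilt}.}
Let $\alpha=(\log\gamma_j)_{j\leq k}$ and
$\Phi(\alpha)=\Epr[f(\beta)|\Gamma]$. The function $\Phi$ is symmetric in its
arguments. For $u\in\mathbb{R}_+^k$, put $|u|=\sum_ju_j$. We have
\begin{equation}
\label{shift}
\Phi(\alpha)\leq e^{k|u|}\Phi(\alpha+u),\qquad
\Epr\Phi(\alpha+u)\leq e^{|u|}\Epr\Phi(\alpha).
\end{equation}
For the first inequality, note that the density of $\mathcal{N}(0,\gamma_j^2)$
is at most $e^{u_j}$ times that of $\mathcal{N}(0,e^{2u_j}\gamma_j^2)$. Apply
this to the entries of whichever of $G\Gamma$ and $H\Gamma$ has fewer rows, and
use $q\wedge m\leq k$. For the second one, the density
$\varphi(x)=b\exp(-x-be^{-x})$ of $\alpha_j$ satisfies
$\varphi(x-u_j)\leq e^{u_j}\varphi(x)$.

Fix unit vectors $y,z\in\mathbb{R}^k$. The standard Gaussian density multiplied
by $e^{3x^2/8}$ is twice the density of $\mathcal{N}(0,4)$. So
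$$ \Epr\left[f(\beta)e^{\frac38(\|Gy\|^2+\|Hz\|^2)}\,\Big|\,\Gamma\right]
   =2^n\,\Epr\left[f(G\Gamma'H^T)\,\big|\,\Gamma\right], $$
where $\Gamma'=(I+yy^T)\Gamma(I+zz^T)$. The inverses of $I+yy^T$ and $I+zz^T$
are contractions, so $d_j(\Gamma')\geq d_j(\Gamma)$ for all $j$. Also
$\det\Gamma'=4\det\Gamma$. By the rotation invariance of $G$ and $H$, the
right-hand side is therefore $2^n\Phi(\alpha+\delta)$ for some
$\delta=\delta(\alpha)\in\mathbb{R}_+^k$ with $|\delta|=\log4$.

To remove the dependence of $\delta$ on $\alpha$, apply the first inequality
in~\eqref{shift} at $\alpha+\delta$, and average over $u$ with the probability
density $(2k+2)^ke^{-(2k+2)|u|}$:
\begin{align*}
\Phi(\alpha+\delta)
&\leq(2k+2)^k\int_{\mathbb{R}_+^k}e^{-(k+2)|u|}\Phi(\alpha+\delta+u)\,{\rm d}u\\
&\leq(2k+2)^k4^{k+2}\int_{\mathbb{R}_+^k}e^{-(k+2)|u|}\Phi(\alpha+u)\,{\rm d}u.
\end{align*}
By the second inequality in~\eqref{shift}, the prior expectation of the last
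line is at most
$$ (2k+2)^k4^{k+2}(k+1)^{-k}\,\Epr f(\beta)=16\cdot8^k\,\Epr f(\beta). $$
Finally, use~\eqref{net} and $\frac27(\frac87)^2\leq\frac38$, and sum over
$(y,z)\in\mathcal{S}^2$. The resulting constant is at most
$2^n\cdot16\cdot200^k\leq400^n\leq e^{6n}$. $\square$

\begin{lem}
\label{lem_column}
Let $\gamma_0$ be distributed as $\gamma_1$, and let
$g\sim\mathcal{N}_q(0,I)$ and $h\sim\mathcal{N}_m(0,I)$, all independent of each
other and of $(\Gamma,G,H)$. For any measurable $f\geq0$,
$$ \Epr f(\beta+\gamma_0gh^T)\leq e^{9n}\,\Epr f(\beta). $$
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_column}.}
By transposition we may assume $k\geq q$. The $k+1$ rank-one terms of
$\beta+\gamma_0gh^T$ are exchangeable. At the price of a factor $k+1$, we may
thus restrict the expectation to the event $\gamma_0\leq\min_{j\geq1}\gamma_j$.
Fix such variances, and put $A=G\Gamma$ and $w=\gamma_0g$.

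We first condition on $(G,g)$. Almost surely $A$ has rank $q$, so $w=Ac$ with
$c=A^T(AA^T)^{-1}w$. Take the first $z\in\mathcal{S}$ with
$z^Tc\geq\frac78\|c\|$, and put
$$ A_z=A+wz^T,\qquad a=\frac{c}{1+z^Tc}. $$
Then $A_za=w$ and $A_z(I-az^T)=A$. Therefore
$$ \beta+\gamma_0gh^T=A_z(H')^T,\qquad (H')^T=(I-az^T)H^T+ah^T. $$
The rows of $H'$ are i.i.d. centered Gaussian vectors with covariance
$$ \Sigma=I-az^T-za^T+2aa^T
   =I-\tfrac12zz^T+2(a-\tfrac z2)(a-\tfrac z2)^T. $$
Thus $\det\Sigma\geq1/2$. With $\tau=z^Ta\in[0,1]$ we have
$\|a\|\leq\frac87\tau$, so
$$ \|a-\tfrac z2\|^2\leq\tfrac{64}{49}\tau^2-\tau+\tfrac14\leq\tfrac23. $$
It follows that $\Sigma\preceq I+\frac43vv^T$ for some unit vector $v$, and so
$I-\Sigma^{-1}\preceq\frac47vv^T$. The density of the law of $H'$ with respect
to that of $H$ is then at most $2^{m/2}\exp(\frac27\|H\|^2)$. Bounding the term
of the selected $z$ by a sum over the net, we get
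$$ \Epr\left[f(\beta+\gamma_0gh^T)\,\big|\,\gamma_0,\Gamma\right]
\leq2^{m/2}\sum_{z\in\mathcal{S}}
\Epr\left[f(A_zH^T)e^{\frac27\|H\|^2}\,\Big|\,\gamma_0,\Gamma\right]. $$

Now let $z\in\mathcal{S}$ be fixed. We have $A_z=(G+gy^T)\Gamma$ with
$y=\gamma_0\Gamma^{-1}z$, and $\|y\|\leq1$. The rows of $G+gy^T$ are i.i.d.
$\mathcal{N}_k(0,I+yy^T)$. So the density of its law with respect to that of $G$
is at most $\exp(\frac14\|G\|^2)$. Each term of the sum is thus at most
$\Epr[f(\beta)e^{\frac27(\|G\|^2+\|H\|^2)}|\Gamma]$. We integrate over the
variances and apply Lemma~\ref{lem_tilt}. The resulting constant is
$(k+1)5^k2^{m/2}e^{6n}\leq(10\sqrt2)^ne^{6n}\leq e^{9n}$. $\square$

\begin{lem}
\label{lem_post}
For every $Z$,
$$ \Epo\|H\|^2\leq21n,\qquad\Epo\left(\|G\|^2\|H\|^2\right)\leq(12n)^2,\qquad
   \Epo\|\Delta\|^2\leq T-21nt. $$
In particular, $V_\lambda\leq\Epo\|\Delta\|_F^2\leq mT$.
\end{lem}

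\noindent\textit{Proof of Lemma~\ref{lem_post}.}
We apply the two previous lemmas to
$f(\beta)=\exp(-\|Z-D\beta\|_F^2/(2t))$. Put $J=\frac27(\|G\|^2+\|H\|^2)$.
Lemma~\ref{lem_tilt} gives $\Epo e^J\leq e^{6n}$, and the first bound follows
from Jensen's inequality. Also $\hat\rho_\lambda(J>6n+x)\leq e^{-x}$, so
$(\Epo J^2)^{1/2}\leq6n+\sqrt2$. The second bound follows, because
$\|G\|\|H\|\leq\frac74J$ and $n\geq2$.

For the third bound, let $w=\gamma_0Dg/\sqrt t$. For a fixed matrix $\Delta$,
define
$$ L(\Delta)=\E_{\gamma_0,g,h}
\exp\left(\frac{w^T\Delta h}{\sqrt t}-\frac{\|w\|^2\|h\|^2}{2}\right). $$
Lemma~\ref{lem_column} says exactly that $\Epo L(\Delta)\leq e^{9n}$. It remains
to bound $L(\Delta)$ from below.

Let $u,v$ be unit vectors with $u^T\Delta v=\|\Delta\|$. Put
$\eta=\sqrt{t/n}/x_q$ and fix $\gamma_0\in[\eta,2\eta]$. The standard deviation
of $w_i$ then lies between $x_i/(x_q\sqrt n)$ and twice this value. For
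$\mu\geq0$, let $\rho=\mathcal{N}_q(u,I/n)\otimes\mathcal{N}_m(\mu v,I)$. The
Kullback divergence of $\rho$ from the conditional law $\rho_0$ of $(w,h)$
satisfies
$$ \mathcal{K}(\rho,\rho_0)\leq q\log2+\kappa+\frac n2+\frac{\mu^2}{2}. $$
Under $\rho$, the mean of the exponent in $L(\Delta)$ is
$$ \frac{\mu\|\Delta\|}{\sqrt t}-\frac12\left(1+\frac qn\right)(\mu^2+m)
   \geq\frac{\mu\|\Delta\|}{\sqrt t}-\mu^2-m. $$
We use Jensen's inequality in the form
$\log\int e^\phi{\rm d}\rho_0\geq\int\phi\,{\rm d}\rho-\mathcal{K}(\rho,\rho_0)$,
with $\mu=\|\Delta\|/(3\sqrt t)$. Integrating over $\gamma_0$, we obtain
$$ \log L(\Delta)\geq\frac{\|\Delta\|^2}{6t}-\frac{3n}{2}-\kappa
   +\log\pi(\eta\leq\gamma_0\leq2\eta). $$
Next, for any $\eta>0$,
\begin{equation}
\label{mass}
\pi(\eta\leq\gamma_0\leq2\eta)=e^{-b/(2\eta)}-e^{-b/\eta}
\geq\frac{b}{2\eta}e^{-b/\eta}.
\end{equation}
Here $b/\eta=\omega x_q/(kx_1)\leq\omega$. Since $\log(2k)\leq n$ and
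$\log(x_1/x_q)\leq\kappa$, we get
$$ \log L(\Delta)\geq\frac{\|\Delta\|^2}{6t}-\frac{5n}{2}-2\kappa
   -\omega+\log\omega. $$
As $\Epo\log L(\Delta)\leq9n$, we conclude that
$$ \Epo\|\Delta\|^2\leq6t\left(\tfrac{23}{2}n+2\kappa+\omega-\log\omega\right)
   =T-21nt.\quad\square $$

\begin{lem}
\label{lem_shrink}
For every $Z$ there is a symmetric matrix $\bar K$ with
$0\preceq\bar K\preceq I_q$ such that
$$ \hat\theta=(I-\bar K)Z,\qquad Z^T\bar KZ\preceq TI_m,\qquad
   V_\lambda\geq tm\,\Tr(I-\bar K). $$
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_shrink}.}
Let $A=DG\Gamma$, $K=(I+AA^T/t)^{-1}$ and $\bar K=\Epo K$. Given $(G,\Gamma)$,
the model $\theta=AH^T$ is linear with a Gaussian prior. So, under
$\hat\rho_\lambda$ and given $(G,\Gamma)$, the matrix $\theta$ has mean $(I-K)Z$
and its columns are independent with covariance $t(I-K)$. This proves the first
and third claims. For a unit vector $v$, the ridge regression formula gives
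$$ (Zv)^TKZv=\min_{c\in\mathbb{R}^k}\left\{\|Zv-Ac\|^2+t\|c\|^2\right\}
   \leq\|\Delta\|^2+t\|H\|^2, $$
where we took $c=H^Tv$. We conclude by Lemma~\ref{lem_post}. $\square$

\begin{lem}
\label{lem_scale}
For every $Z$, we have
$\langle\hat\theta,Z-\hat\theta\rangle\geq V_\lambda-R/2$.
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem_scale}.}
Fix $G$ and $H$, and let
$$ \psi(\gamma)=e^{-\|\Delta\|_F^2/(2t)}
   \prod_{j=1}^kb\gamma_j^{-2}e^{-b/\gamma_j}. $$
Since $\theta$ is linear in $\gamma$,
$$ \sum_{j=1}^k\frac{\partial[(\gamma_j-b)\psi]}{\partial\gamma_j}
=\psi\left\{\sum_{j=1}^k\left(-1+\frac{3b}{\gamma_j}-\frac{b^2}{\gamma_j^2}\right)
+\frac{\langle\theta-bDGH^T,\Delta\rangle}{t}\right\}. $$
The right-hand side is integrable, also after averaging over $G$ and $H$.
Indeed, $1/\gamma_j$ has all its moments. Moreover $\theta=Z-\Delta$, so
$|\langle\theta-bDGH^T,\Delta\rangle|e^{-\|\Delta\|_F^2/(2t)}$ is at most a
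constant times $1+\|G\|\|H\|$.

Integrate the identity over $(0,c)^k$, with $c>b$. The boundary terms at $0$
vanish, and each of those at $c$ is at most $b/c$. Let $c\to\infty$ and average
over $G$ and $H$. As $-1+3x-x^2\leq5/4$, we obtain
$$ \Epo\langle\theta,\Delta\rangle\geq-\tfrac54kt
   +b\,\Epo\langle DGH^T,\Delta\rangle. $$
The matrix $DGH^T$ has rank at most $k$. By the Cauchy--Schwarz inequality,
Lemma~\ref{lem_post} and $T\geq90nt$,
$$ b\,\Epo|\langle DGH^T,\Delta\rangle|
\leq bkx_1\Epo\left(\|G\|\|H\|\|\Delta\|\right)
\leq12\omega\sqrt{ntT}\leq\tfrac32\omega T. $$
So $\Epo\langle\theta,\Delta\rangle\geq-R/2$. It remains to note that
$\langle\hat\theta,Z-\hat\theta\rangle
=\Epo\langle\theta,\Delta\rangle+V_\lambda$. $\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm_main}.}
Consider the smooth function
\begin{equation}
\label{defF}
F(Z)=t\log\Epr\exp\left\{
\frac{\langle Z,\theta\rangle-\frac12\|\theta\|_F^2}{t}\right\}.
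\end{equation}
Its gradient is $\hat\theta$. Its Hessian is $1/t$ times the covariance of
$\theta$ under $\hat\rho_\lambda$, so it is positive semidefinite, with trace
$V_\lambda/t\leq mT/t$. Assumption {\bf (A)}, applied to
$\mathcal{E}\mapsto F(\Theta+U^T\mathcal{E})$, gives
$\E\langle\hat\theta,\xi\rangle\leq(s^2/t)\E V_\lambda$. Together with
Lemma~\ref{lem_scale}, this yields
\begin{equation}
\label{step1}
\E\langle\hat\theta,\hat\theta-\Theta\rangle
=\E\langle\hat\theta,\xi\rangle-\E\langle\hat\theta,Z-\hat\theta\rangle
\leq(2\lambda s^2-1)\E V_\lambda+\frac R2.
\end{equation}

Let $v_1,\dots,v_m$ be an orthonormal basis of right singular vectors of
$\Theta$, so that $\|\Theta v_j\|=d_j(XB)$. By Lemma~\ref{lem_shrink},
$$ \|\hat\theta v_j\|^2\geq\|Zv_j\|^2-2(Zv_j)^T\bar KZv_j\geq\|Zv_j\|^2-2T. $$
The noise is centered, so $\E\|Zv_j\|^2\geq\|\Theta v_j\|^2$. Since also
$\|\hat\theta v_j\|^2\geq0$, we get
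\begin{equation}
\label{step2}
\|\Theta\|_F^2-\E\|\hat\theta\|_F^2\leq\sum_{j=1}^m\min\{d_j^2(XB),2T\}.
\end{equation}
We plug~\eqref{step1} and~\eqref{step2} into the identity
$$ \|\hat\theta-\Theta\|_F^2=\|\Theta\|_F^2-\|\hat\theta\|_F^2
   +2\langle\hat\theta,\hat\theta-\Theta\rangle. $$
Finally, if $\rk(B')=r$, then $\sum_{j>r}d_j^2(XB)\leq\|X(B'-B)\|_F^2$ by the
Eckart--Young theorem. So the sum in~\eqref{step2} is at most
$\|X(B'-B)\|_F^2+2Tr$. $\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm_det}.}
We first prove the bound with $m$ in place of $\bar m$. Put
$S=\sum_j(d_j^2(\xi)-tm)_+$, and note that $d_j(\xi)=d_j(P\mathcal{E})$. We have
$\hat\theta-\Theta=(I-\bar K)\xi-\bar K\Theta$. Expanding in an eigenbasis of
$\bar K$ gives
$$ \|\hat\theta-\Theta\|_F^2=\langle\Theta,\bar K\Theta\rangle
+\langle\xi,(I-\bar K)\xi\rangle-\langle\hat\theta,Z-\hat\theta\rangle. $$
By Lemmas~\ref{lem_shrink} and~\ref{lem_scale}, the last two terms together are
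at most
$$ \Tr\left[(I-\bar K)(\xi\xi^T-tmI)\right]+\frac R2\leq S+\frac R2. $$
Let $r=\rk(B')$, and take the $v_j$ as above. The quantity
$(\Theta v_j)^T\bar K\Theta v_j$ is at most $d_j^2(XB)$. Since $\Theta=Z-\xi$,
it is also at most $2T+2\|\xi v_j\|^2$. Moreover
$\sum_{j\leq r}\|\xi v_j\|^2\leq\sum_{j\leq r}d_j^2(\xi)\leq rtm+S$. Therefore
$$ \langle\Theta,\bar K\Theta\rangle\leq\|X(B'-B)\|_F^2+(2T+2tm)r+2S, $$
and the bound follows because $2tm\leq T$.

If $\kappa=0$, then $\theta=x_1G\Gamma H^T$. Transposing $Z$ and $\theta$ gives
a model of the same form with $q$ and $m$ exchanged. The condition on $k$ and
the values of $\omega$, $T$ and $R$ are unchanged. So the bound also holds with
$q$ in place of $\bar m$. $\square$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor_white}.}
For every $B'$ we have $XB'=(XQ)(X^TX)^{1/2}B'$, and the rank of
$(X^TX)^{1/2}B'$ is at most that of $B'$. So we can apply the theorems to the
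design $XQ$, for which $T\leq96nt$ and $R\leq(\frac52k+288)t$. Part (i) is
Theorem~\ref{thm_main} with $t=s^2$.

For (ii), take $1/2$-nets of the unit spheres of $\mathbb{R}^q$ and
$\mathbb{R}^m$. As in~\eqref{net}, $\|\xi\|$ is at most $(8/7)^2$ times the
maximum of $u^T\xi v$ over at most $5^n$ pairs of unit vectors. For each pair
and $x>0$, we have $\mathbb{P}(u^T\xi v>x)\leq e^{-x^2/(2s^2)}$. So, with
probability at least $1-e^{-n}$,
$$ \|\xi\|^2\leq2(8/7)^4(1+\log5)s^2n\leq9s^2n\leq18s^2(q\vee m). $$
As $t=18s^2$, the last term in Theorem~\ref{thm_det} vanishes on this event.
$\square$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor_var}.}
Here $t=2\hat\sigma^2$ is independent of $Z$, and $\E t=2\sigma^2$. We have
$T=\Lambda t$ for a deterministic $\Lambda\in[90n,96n+12\kappa]$, and
$R\leq2\Lambda t$. Given $t$, the estimator depends on $Z$ only, so
Theorem~\ref{thm_main} applies conditionally, with $s=\sigma$. Since
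$V_{\hat\lambda}\leq m\Lambda t$, the risk is at most
$$ \|X(B'-B)\|_F^2+4\sigma^2\Lambda\,\rk(B')+4\sigma^2\Lambda
   +2m\Lambda\,\E(\sigma^2-t)_+ $$
for any $B'$. Let $\nu=(\ell-q)m\geq m$. Chernoff's bound gives
$$ \mathbb{P}(t<\sigma^2)=\mathbb{P}(\chi^2_\nu<\nu/2)
   \leq(\sqrt e/2)^{\nu/2}\leq e^{-m/16}. $$
As $me^{-m/16}\leq6$, the last term of the risk bound is at most
$12\sigma^2\Lambda$. $\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm_low}.}
Replacing $(Y,b,\lambda)$ by $(Y/\sigma,b/\sigma,\lambda\sigma^2)$ leaves
$\omega$ unchanged, so we may assume $\sigma=1$.

(i) Here $t<1$. The function $F$ in~\eqref{defF} is convex and $F(0)\leq0$, so
$F(Z)\leq\langle\hat\theta,Z\rangle$. As $\E\|Z\|_F^2=m^2$, we get
$$ \E F(Z)\leq m\left(\E\|\hat\theta\|_F^2\right)^{1/2}. $$
It is thus enough to bound $\E F(Z)$ from below by a positive multiple of $m^2$.

Put $\delta=(1-t)/96$ and $\eta=\sqrt{\delta t/m}$. Let $\mathcal{A}$ be the
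event that all the $\gamma_j$ lie in $[\eta,2\eta]$. We have
$b/\eta=\omega/(m\sqrt{2\delta})$, so~\eqref{mass} gives
$\log\pi(\mathcal{A})=o(m^2)$. Let $\Omega=G\Gamma^2G^T/t$. Integrating out $H$,
$$ e^{F(Z)/t}=\Epr\left[\det(I+\Omega)^{-m/2}
\exp\left\{\frac{\Tr\left(Z^T\Omega(I+\Omega)^{-1}Z\right)}{2t}\right\}\right]. $$
Restrict this expectation to $\mathcal{A}$ and apply Jensen's inequality. Then
use $\E ZZ^T=mI$, together with $x/(1+x)\geq x-x^2$ and $\log(1+x)\leq x$:
$$ \E F(Z)\geq t\log\pi(\mathcal{A})
+\frac m2\,\Epr\left[(1-t)\Tr\,\Omega-\Tr\,\Omega^2\,\big|\,\mathcal{A}\right]. $$
We have $\Epr\Tr(GG^T)=m^2$ and $\Epr\Tr[(GG^T)^2]=m^2(2m+1)\leq3m^3$. Hence
$\Epr[\Tr\,\Omega|\mathcal{A}]\geq\delta m$ and
$\Epr[\Tr\,\Omega^2|\mathcal{A}]\leq48\delta^2m$. We conclude that
$$ \E F(Z)\geq\frac{(1-t)^2}{384}m^2-o(m^2). $$

(ii) Here $t=1$, and we may assume $\kappa\geq n$. Let $d=\sqrt\kappa/2$. Choose
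$B$ of rank one such that $\Theta_{q,1}=d$ and all the other entries of $\Theta$
are zero. Let $\theta_1$ be the first column of $\theta$, and let
$\mathcal{B}=\{\|\theta_1\|\leq120|\theta_{q,1}|\}$.

Under the prior, $\theta_1$ is a scalar multiple of $Dg$ with
$g\sim\mathcal{N}_q(0,I)$. For any $c>0$, Markov's inequality gives
$$ \mathbb{P}\Bigl(\sum_{i<q}x_i^2g_i^2\leq c^2\Bigr)
\leq e^{q/2}\prod_{i<q}\Bigl(1+\frac{qx_i^2}{c^2}\Bigr)^{-1/2}
\leq e^{q/2}\prod_{i<q}\frac{c}{x_i\sqrt q}. $$
Take $c=120x_q|g_q|$ and use $\E|g_q|^{q-1}\leq q^{(q-1)/2}$. We obtain
$\pi(\mathcal{B})\leq(120\sqrt e)^ne^{-\kappa}$.

The event $\{\max_j\gamma_j\leq b\}$ has prior probability $e^{-k}$. Given this
event, $\theta$ is centered and the mean of $\|\theta\|_F^2$ is at most
$kb^2x_1^2qm\leq n$. So Jensen's inequality gives $e^{F(Z)}\geq e^{-2n}$ for
every $Z$. In addition, for any fixed $\theta$,
$$ \E\left[e^{\langle Z,\theta\rangle-\|\theta\|_F^2/2}\,\Big|\,Z_{q,1}\right]
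=e^{Z_{q,1}\theta_{q,1}-\theta_{q,1}^2/2}\leq e^{Z_{q,1}^2/2}. $$
Therefore
$$ \E\hat\rho_\lambda(\mathcal{B})
\leq\mathbb{P}(|Z_{q,1}|>2d)+e^{2n+2d^2}\pi(\mathcal{B})
\leq\frac4\kappa+(120e^{5/2})^ne^{-\kappa/2}. $$
This is at most $120^{-2}$ when $\kappa\geq Cn$ with $C$ large enough.

By Lemma~\ref{lem_post} and $T\leq96n+12\kappa$,
$$ \E\,\Epo\|\theta_1\|^2\leq2(d^2+q)+2T\leq225\kappa=(30d)^2. $$
We have
$|\theta_{q,1}|\leq\|\theta_1\|(\frac1{120}+\mathbf{1}_{\mathcal{B}})$. So the
Cauchy--Schwarz inequality gives
$\E|\hat\theta_{q,1}|\leq30d\cdot\frac{2}{120}=d/2$. The risk is thus at least
$d^2/4=\kappa/16$. $\square$

\section{Conclusion}

With Gaussian factors, inverse-gamma variances and a whitened design, the
posterior mean satisfies a sharp oracle inequality at the minimax rate. It needs
neither tempering nor a prior on the rank, and the Bayesian temperature is the
lowest one at which this holds.

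Several questions remain. Our numerical constants are far from optimal, and we
do not treat $k<q\wedge m$. At $\lambda=1/(2\sigma^2)$ exactly, the oracle
inequality controls the mean of the posterior but not its spread. We also say
nothing about the mixing time of the Gibbs sampler. Lemmas~\ref{lem_tilt}
and~\ref{lem_column} involve the prior only, so they remain available in other
models, such as matrix completion.

\begin{thebibliography}{10}

\bibitem{Alquier}
Alquier, P.:
Bayesian methods for low-rank matrix estimation: short survey and theoretical
study.
In: Algorithmic Learning Theory, LNAI 8139, Springer (2013) 309--323.
Corrected version: arXiv:1306.3862

\bibitem{Lim}
Lim, Y.J., Teh, Y.W.:
Variational Bayesian approach to movie rating prediction.
In: Proceedings of KDD Cup and Workshop (2007)

\bibitem{Salakhutdinov}
Salakhutdinov, R., Mnih, A.:
Bayesian probabilistic matrix factorization using Markov chain Monte Carlo.
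In: Proceedings of ICML (2008)

\bibitem{Babacan}
Babacan, S.D., Luessi, M., Molina, R., Katsaggelos, A.K.:
Low-rank matrix completion by variational sparse Bayesian learning.
In: Proceedings of ICASSP (2011) 2188--2191

\bibitem{Bunea}
Bunea, F., She, Y., Wegkamp, M.H.:
Optimal selection of reduced rank estimators of high-dimensional matrices.
The Annals of Statistics \textbf{39} (2011) 1282--1309

\bibitem{KLT}
Koltchinskii, V., Lounici, K., Tsybakov, A.B.:
Nuclear-norm penalization and optimal rates for noisy low-rank matrix
completion.
The Annals of Statistics \textbf{39} (2011) 2302--2329

\bibitem{Dalalyan}
Dalalyan, A.S.:
Exponential weights in multivariate regression and a low-rankness favoring
prior.
Annales de l'IHP, Probabilit\'es et Statistiques \textbf{56} (2020) 1465--1483

\bibitem{Giraud}
Giraud, C.:
Low rank multivariate regression.
Electronic Journal of Statistics \textbf{5} (2011) 775--799

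\bibitem{Zellner}
Zellner, A.:
On assessing prior distributions and Bayesian regression analysis with
$g$-prior distributions.
In: Bayesian Inference and Decision Techniques, North-Holland (1986) 233--243

\bibitem{MaiAlquier}
Mai, T.T., Alquier, P.:
Optimal quasi-Bayesian reduced rank regression with incomplete response.
arXiv:2206.08619 (2022)

\bibitem{Chakraborty}
Chakraborty, A., Bhattacharya, A., Mallick, B.K.:
Bayesian sparse multiple regression for simultaneous rank reduction and variable
selection.
Biometrika \textbf{107} (2020) 205--221

\bibitem{LB}
Leung, G., Barron, A.R.:
Information theory and mixing least-squares regressions.
IEEE Transactions on Information Theory \textbf{52} (2006) 3396--3410

\bibitem{DT}
Dalalyan, A.S., Tsybakov, A.B.:
Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity.
Machine Learning \textbf{72} (2008) 39--61

\bibitem{Dalalyan2}
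Dalalyan, A.S.:
Simple proof of the risk bound for denoising by exponential weights for
asymmetric noise distributions.
arXiv:2212.12950 (2022)

\bibitem{Suzuki}
Suzuki, T.:
Convergence rate of Bayesian tensor estimator: optimal rate without restricted
strong convexity.
arXiv:1408.3092 (2014)

\bibitem{GVZ}
Gao, C., van der Vaart, A.W., Zhou, H.H.:
A general framework for Bayes structured linear models.
The Annals of Statistics \textbf{48} (2020) 2848--2878

\bibitem{Han}
Han, Q.:
Oracle posterior contraction rates under hierarchical priors.
arXiv:1704.07513 (2017)

\bibitem{DGP}
Dalalyan, A.S., Grappin, E., Paris, Q.:
On the exponentially weighted aggregate with the Laplace prior.
The Annals of Statistics \textbf{46} (2018) 2452--2478

\bibitem{Luu}
Luu, T.D., Fadili, J., Chesneau, C.:
Sharp oracle inequalities for low-complexity priors.
arXiv:1702.03166 (2017)

\bibitem{DRZ}
Dai, D., Rigollet, P., Zhang, T.:
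Deviation optimal learning using greedy $Q$-aggregation.
The Annals of Statistics \textbf{40} (2012) 1878--1905

\bibitem{Pourkamali}
Pourkamali, F., Macris, N.:
Mismatched estimation of rank-one symmetric matrices under Gaussian noise.
arXiv:2107.08927 (2021)

\bibitem{EM}
Efron, B., Morris, C.:
Empirical Bayes on vector observations: an extension of Stein's method.
Biometrika \textbf{59} (1972) 335--347

\bibitem{BM}
Burer, S., Monteiro, R.D.C.:
A nonlinear programming algorithm for solving semidefinite programs via low-rank
factorization.
Mathematical Programming \textbf{95} (2003) 329--357

\end{thebibliography}

\end{document}
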